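# Rescaling Discrete Noise and Approximate Optimality of Ripple Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that discrete noise for pure differential privacy (DP) can be rescaled. Fix any finite sensitivity set in a countable abelian group. If $Z_0,Z_1,Z_2$ are independent copies of $\varepsilon$-DP additive noise, then $2Z_0+Z_1+Z_2$ is $\varepsilon'$-DP with $e^{\varepsilon'}-1=(e^\varepsilon-1)/2$. Longer integer combinations reach every smaller $\varepsilon'$, with coefficients of optimal size up to a constant.

We then compare ripple mechanisms with the best additive noise at the same $\varepsilon$. For every $\varepsilon$ and every subadditive loss, ripple mechanisms grown from finite seed sets approximate the optimal expected error within a factor of 8. The seeds are shown to exist but are not computed efficiently. When error is the index of the ripple containing the noise, the original mechanism is within a factor of $8(1+\varepsilon)$ in expectation and $O(1+\varepsilon)$ at every quantile. For large $\varepsilon$, factors of $\Omega(\varepsilon/\log\varepsilon)$ and $\Omega(\varepsilon)$, respectively, are necessary.

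## 1. Introduction

A basic way to release a statistic with differential privacy (Dwork et al., 2006) is to add noise that hides every change one record can cause. These changes form the sensitivity set $S$. When $S$ is a convex body in $\mathbb R^d$, the $K$-norm mechanism (Hardt and Talwar, 2010) fits the noise to $S$, and a staircase variant is optimal for error in the corresponding norm (Kulesza et al., 2025).

Joseph et al. (2026) developed a discrete counterpart. Their *ripple mechanism* gives a point mass proportional to $e^{-\varepsilon n}$ if $n$ is the fewest elements of $S$ that sum to it. They proved it optimal when the convex hull of $S$ is "well-behaved" and consecutive ripples have the normalized matching property, and they verified both conditions for the $\ell_1$ ball. This leaves open how good ripple mechanisms are for other sensitivity sets and other measures of error.

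One obstacle is that discrete noise has no evident notion of scale. If $Z$ is $\varepsilon$-DP for a convex body, then $2Z$ is $(\varepsilon/2)$-DP. On the integers, adding $2Z$ reveals the parity of the statistic. Summing independent copies also fails, since a sum of geometric noises has the same $\varepsilon$ as one of them (Harrison and Manurangsi, 2025). Subsampling the records reduces $\varepsilon$, but its error grows with the database. It is therefore not even clear that a modest decrease in $\varepsilon$ raises the optimal error by a bounded factor.

We remove this obstacle and use the result to analyze ripple mechanisms for arbitrary finite sensitivity sets.

### 1.1. Contributions

Throughout, $S$ is a finite symmetric subset of a countable abelian group $G$, such as $\mathbb Z^d$ or $\mathbb Z_m^d$, and noise takes values in $G$. Let $v(\varepsilon)=e^\varepsilon+e^{-\varepsilon}-2$. Our first result replaces scalar multiplication with an integer combination of independent samples.

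**Theorem 1 (Section 3)** *There is an absolute constant $C$ with the following property. For all $0<\varepsilon'<\varepsilon$ there are positive integers $c_1,\dots,c_n$, depending only on $\varepsilon$ and $\varepsilon'$, such that*
$$\sum_i c_i\le C\,\frac{e^\varepsilon-1}{e^{\varepsilon'}-1},\qquad \sum_i c_i^2\le C\,\frac{v(\varepsilon)}{v(\varepsilon')},$$
*and $\sum_i c_iZ_i$ is $\varepsilon'$-DP noise for $S$ whenever the $Z_i$ are independent copies of $\varepsilon$-DP noise for $S$. Both bounds are optimal up to the value of $C$.*

Next, we let the ripples start from a finite *seed* $A\subseteq G$ in place of the origin, and call the resulting noise $R_A$. Let $\mathrm{OPT}_\rho(\varepsilon)$ be the infimum of $\mathbb E[\rho(Z)]$ over all $\varepsilon$-DP noise for $S$.

**Theorem 2 (Section 4)** *For every $S$, every $\varepsilon>0$, and every subadditive loss $\rho$,*
$$\inf_A\mathbb E[\rho(R_A)]\le 8\cdot\mathrm{OPT}_\rho(\varepsilon).$$
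*If $G\subset\mathbb R^d$ and $\rho=\|\cdot\|_2^2$, the same holds with 12 in place of 8.*

Subadditive losses include every norm and the number of incorrect coordinates, and they need not be related to $S$. The theorem does not give an efficient way to find the seed.

For the loss defined by $S$ itself, the seed can be dropped when $\varepsilon=O(1)$. Let $|x|_S$ be the fewest elements of $S$ that sum to $x$. For a sum query, this counts the insertions and deletions needed to shift the answer by $x$. Let $R=R_{\{0\}}$ be the original ripple noise.

**Theorem 3 (Section 5)** *Suppose $S$ generates $G$. For every $\varepsilon>0$ and every $\varepsilon$-DP noise $Z$ for $S$:*

1. $\mathbb E|R|_S\le 8(1+\varepsilon)\,\mathbb E|Z|_S$.
2. $\mathbb P\big[|R|_S>640(1+\varepsilon)t\big]\le\mathbb P\big[|Z|_S>t\big]$ *for every $t\ge0$.*

The growth in $\varepsilon$ is necessary, even for well-behaved polytopes.

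**Theorem 4 (Section 6)** *For all sufficiently large $\varepsilon$, there is a sensitivity set for which the factor in part 1 of Theorem 3 must be $\Omega(\varepsilon/\log\varepsilon)$, and one for which the factor in part 2 must be $\Omega(\varepsilon)$. Each lies in some $\mathbb Z^d$ and has a well-behaved convex hull $P$, with $|x|_S=\|x\|_P$ on $\mathbb Z^d$.*

The worst-case factor for quantiles is thus $\Theta(1+\varepsilon)$. For expectations, a gap of $\log\varepsilon$ remains at large $\varepsilon$. Theorem 4 also shows that the optimality theorem of Joseph et al. (2026) can fail by an unbounded factor without the normalized matching property.

For sums over databases of unbounded size and losses with finite sublevel sets, our comparisons in expectation extend to the worst-case error of all $G$-valued $\varepsilon$-DP mechanisms (Lemma 8).

### 1.2. Related Work

Ghosh et al. (2009) and Geng and Viswanath (2014) found optimal discrete mechanisms in one dimension. Their geometric and discrete staircase mechanisms are ripple mechanisms seeded by a point and an interval. These results and those of Joseph et al. (2026) give exact optimality for special sensitivity sets. Ours give approximate optimality for all finite ones.

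The ripple mechanism is closely related to the inverse sensitivity mechanism analyzed by Asi and Duchi (2020), whose smoothed version amounts to seeding with a norm ball. Their guarantees for general losses use a different, instance-specific benchmark and enlarge $\varepsilon$ by a logarithmic factor. Packing arguments (Hardt and Talwar, 2010; De, 2012) readily compare the ripple mechanism with competitors that have a strictly smaller privacy budget. Lemma 14 is an argument of this standard kind, and rescaling is what lets us compare at equal budgets.

Integer combinations of noise have been used for particular distributions. Micciancio and Walter (2017) build wide discrete Gaussians from narrow ones. Harrison and Manurangsi (2025) sum dilated geometric variables to handle a larger one-dimensional sensitivity, and fill the resulting holes with finer noise at an additional privacy cost. Our combinations have a similar shape, but they apply to arbitrary noise and decrease $\varepsilon$. The resulting $\varepsilon'$ in Lemma 10 is the one obtained by subsampling at rate $1/2$ (Balle et al., 2018).

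Several proof ideas come from elsewhere. Lemma 8 is a version of the reduction to oblivious noise of Bhaskara et al. (2012). Lemma 9 is a finite-difference form of the identity for the score of a sum (Stam, 1959; Blachman, 1965). Lemma 15 combines Ruzsa's covering argument (Ruzsa, 1999) with the pigeonhole idea behind partial coloring (Spencer, 1985).

## 2. Preliminaries

We assume $0\in S$, which changes neither the privacy constraint nor the ripples. We write $q=e^{-\varepsilon}$, use $\#A$ for cardinality, and use $+$ for Minkowski sums. Logarithms are natural.

**Definition 5** *A random variable $Z$ with mass function $f$ on $G$ is* $\varepsilon$-DP noise *for $S$ if $f(x-s)\le e^\varepsilon f(x)$ for all $x\in G$ and $s\in S$.*

If a statistic $T$ has sensitivity set $S$, this says exactly that $T(X)+Z$ is $\varepsilon$-DP.

**Definition 6** *Let $B_0=\{0\}$ and $B_n=B_{n-1}+S$. The* length *of $x$ is $|x|_S=\min\{n:x\in B_n\}$, or $\infty$ if there is no such $n$. For finite nonempty $A\subseteq G$, let $d(x,A)=\min_{a\in A}|x-a|_S$. The* seeded ripple noise *$R_A$ has mass proportional to $q^{d(x,A)}$.*

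These masses are summable because $\#B_n\le(n+1)^{\#S}$. The noise is $\varepsilon$-DP because a step in $S$ changes $d(\cdot,A)$ by at most 1.

**Definition 7** *A* loss *is a function $\rho:G\to[0,\infty)$. It is* subadditive *if $\rho(0)=0$ and $\rho(x+y)\le\rho(x)+\rho(y)$ for all $x,y$.*

For sums, additive noise is as accurate in the worst case as any mechanism. The proof is in Section 7.

**Lemma 8** *Let $\mathcal X\subseteq G$ be a finite data domain and $S=\pm\mathcal X\cup\{0\}$. Suppose $\{x:\rho(x)\le c\}$ is finite for every $c$. Then every $G$-valued mechanism $\mathcal M$ that is $\varepsilon$-DP under adding or removing a record satisfies*
$$\sup_X\mathbb E\Big[\rho\Big(\mathcal M(X)-\sum_{x\in X}x\Big)\Big]\ge\mathrm{OPT}_\rho(\varepsilon),$$
*where $X$ ranges over databases of all sizes.*

## 3. Rescaling Discrete Noise

The noise $2Z_0$ hides the shift $2s$ but may expose the shift $s$. Adding two undilated copies lets us bound the likelihood ratio for $s$ using the one for $2s$. The reason is that these ratios are a first and a mixed second moment of the same bounded variables. Omitted proofs appear in Section 8.

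**Lemma 9** *Let $Z_1,\dots,Z_m$ be independent copies of $\varepsilon$-DP noise with mass function $f$, and let $V$ be independent of them. Let $g$ be the mass function of $W=V+\sum_iZ_i$. Fix $s\in S$ and set $\xi_i=f(Z_i-s)/f(Z_i)$. Then $\xi_i\in[e^{-\varepsilon},e^\varepsilon]$, and whenever $g(z)>0$ and $i\ne j$,*
$$\mathbb E[\xi_i\mid W=z]=\frac{g(z-s)}{g(z)},\qquad \mathbb E[\xi_i\xi_j\mid W=z]=\frac{g(z-2s)}{g(z)}.$$
*If $V=kY$ for $\eta$-DP noise $Y$ and an integer $k\ge1$, then also $g(z-ks)\le e^\eta g(z)$.*

**Lemma 10** *If $Z_0,Z_1,Z_2$ are independent copies of $\varepsilon$-DP noise, then $W=2Z_0+Z_1+Z_2$ is $\varepsilon'$-DP noise with $e^{\varepsilon'}=(e^\varepsilon+1)/2$.*

**Proof** Since $W$ is a mixture of translates of $Z_1$, it is $\varepsilon$-DP, so $g(z)=0$ implies $g(z-s)=0$. If $g(z)>0$, then Lemma 9 with $V=2Z_0$ gives
$$0\le\mathbb E\big[(e^\varepsilon-\xi_1)(e^\varepsilon-\xi_2)\mid W=z\big]\le e^{2\varepsilon}-2e^\varepsilon\,\frac{g(z-s)}{g(z)}+e^\varepsilon .$$
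Hence $g(z-s)/g(z)\le(e^\varepsilon+1)/2$. ∎

Lemma 10 is all the rescaling that later sections use. Iterating it divides $e^\varepsilon-1$ by $k$ with coefficient sum of order $k^2$. To obtain the linear cost in Theorem 1, we vary the dilation and the number of copies.

**Lemma 11** *Let $Y$ be $\eta$-DP noise and $Z_1,\dots,Z_m$ copies of $\varepsilon$-DP noise, all independent, with $m\ge2$. For every integer $k\ge1$, the noise $kY+Z_1+\dots+Z_m$ is $\varepsilon'$-DP with*
$$e^{\varepsilon'}=e^{\eta/k}+\frac{(k-1)\,v(\varepsilon)}{m-1}.$$

The proof of Theorem 1 takes $k=2$ and large $m$ when $\varepsilon$ is large. It takes $m=2$ and large $k$ when $\varepsilon$ is small. We make no attempt to optimize $C$. Since $\rho(\sum_ic_iZ_i)\le\sum_ic_i\rho(Z_i)$ for subadditive $\rho$, the theorem has the following consequence.

**Corollary 12** *For every $S$, every subadditive loss $\rho$, and all $0<\varepsilon'<\varepsilon$,*
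$$(e^{\varepsilon'}-1)\,\mathrm{OPT}_\rho(\varepsilon')\le C\,(e^\varepsilon-1)\,\mathrm{OPT}_\rho(\varepsilon).$$

## 4. Seeded Ripple Mechanisms

The noise $W$ from Lemma 10 decays more slowly than $\varepsilon$-DP requires. Because of this slack, a mixture of ripples grown from its superlevel sets matches its mass function within a factor of 2 at every point. One component of that mixture is at least as accurate as the mixture itself. The proof appears in Section 9.

**Lemma 13** *Let $W$ be $\varepsilon'$-DP noise, where $e^{\varepsilon'}=(e^\varepsilon+1)/2$. For every loss $\rho$ there is a finite seed $A$ whose $\varepsilon$-DP ripple noise satisfies $\mathbb E[\rho(R_A)]\le2\,\mathbb E[\rho(W)]$.*

**Proof of Theorem 2** Take any $\varepsilon$-DP noise $Z$ with finite expected loss, and let $W=2Z_0+Z_1+Z_2$. If $\rho$ is subadditive, then $\mathbb E[\rho(W)]\le4\,\mathbb E[\rho(Z)]$.

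For $\rho=\|\cdot\|_2^2$, first multiply $Z$ by an independent uniform sign. This preserves the loss and, as $S=-S$, the privacy guarantee. The noise now has mean zero, so $\mathbb E\|W\|_2^2=6\,\mathbb E\|Z\|_2^2$.

In both cases, apply Lemmas 10 and 13 and take the infimum over $Z$. ∎

## 5. Approximate Optimality of the Original Ripple Mechanism

In this section $S$ generates $G$. Proofs appear in Section 10.

### 5.1. Expected Error

We first compare the ripple mechanism with noise that has a smaller budget.

**Lemma 14** *If $W$ is $\varepsilon'$-DP noise and $0<\varepsilon'<\varepsilon$, then $\mathbb E|R|_S\le\frac{\varepsilon}{\varepsilon-\varepsilon'}\,\mathbb E|W|_S$.*

Given $\varepsilon$-DP noise $Z$, apply this to $W=2Z_0+Z_1+Z_2$. We have $\mathbb E|W|_S\le4\,\mathbb E|Z|_S$, and by Lemma 10,
$$\varepsilon-\varepsilon'=\log\frac2{1+q}\ge\frac{1-q}2\ge\frac{\varepsilon}{2(1+\varepsilon)}.$$
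This proves part 1 of Theorem 3.

### 5.2. All Quantiles

Part 2 also covers events of very small probability, so it needs a local statement about the growth of the ripples. Write $b_n=\#B_n$.

**Lemma 15** *For all integers $n,t\ge1$,*
$$b_{2n}\le\frac{b_{n+t}}{b_t}\Big(b_{\lfloor n/2\rfloor+4t}+e^{-n/32}\,b_{n+2t}\Big).$$

The idea is to split a sum of $2n$ elements of $S$ into two halves in many ways. If the halves take many well-separated values, then the obvious count of $B_{2n}$ counts this point many times. Otherwise, some two halves nearly agree, and the point is close to twice a single point. As a result, once the ripples grow slowly over a long enough range, they keep doing so.

No other $\varepsilon$-DP noise satisfies part 2, even with a larger factor. Indeed, suppose noise with mass function $f$ did. Comparing it with $R$ at $t=0$ gives $f(0)\ge\mathbb P[R=0]$. Then $f(x)\ge q^{|x|_S}f(0)\ge\mathbb P[R=x]$ for all $x$, which forces equality.

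### 5.3. Sum and Count

Let $\|\cdot\|_P$ be the norm whose unit ball is the convex hull $P$ of $S$. Joseph et al. (2026) proved their Sum and Count mechanisms optimal in this norm for contribution bound $k=1$. Theorem 3 applies to every $k$.

**Corollary 16** *For all $d$, $k$, and $\varepsilon$, the Sum and Count ripple mechanisms have expected $\|\cdot\|_P$ error at most $16(1+\varepsilon)$ times the worst-case expected error, over databases of all sizes, of any $\mathbb Z^d$-valued $\varepsilon$-DP mechanism.*

## 6. Sub-Optimal Ripple Mechanisms

Our examples have $m+1$ types of record, one of which overlaps all the others.

**Definition 17** *Given positive integers $a,b,m$, split $d=m(a+b)$ coordinates into blocks $U_1,\dots,U_m$ of size $a$ and $V_1,\dots,V_m$ of size $b$. Let $I_0=V_1\cup\dots\cup V_m$, and let $I_j=U_j\cup V_j$ for $j\ge1$. Let $S$ consist of the vectors in $\{-1,0,1\}^d$ supported within a single $I_j$, $0\le j\le m$. Let $A\subset S$ consist of those supported within $I_0$.*

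**Lemma 18** *For this $S$, we have $|x|_S=\|x\|_P$ for every $x\in\mathbb Z^d$.*

In particular, $S$ generates $\mathbb Z^d$, every lattice point has integer norm, and $nP\cap\mathbb Z^d=B_n$ for all $n\ge1$. Thus $P$ is well-behaved in the sense of Joseph et al. (2026, Definition 52).

We choose the parameters so that the original mechanism typically uses most of the types $1,\dots,m$. Seeding with $A$ costs one step of type 0, but it already randomizes every $V_j$, which makes steps of the other types much less likely.

**Lemma 19** *Suppose $b\ge12$ and $3^{mb}q\le1/2$. Choose $a$ so that $\lambda=3^{a+b}q\in[72,216)$, and set $\mu=\lambda(5/9)^b$. Then $a\ge1$, $\mu\le1/4$, and:*

1. $\mathbb P[|R|_S\le m/2]\le2^{1-m}$.
2. $\mathbb P[|R_A|_S\le1]\ge\frac12(3/4)^m$.
3. *If $\mu\le1/(4m)$, then $\mathbb E|R_A|_S\le5$.*

Both lemmas are proved in Section 11.

**Proof of Theorem 4** For quantiles, take $b=12$ and the largest $m$ with $3^{mb}q\le1/2$, so $m=\Theta(\varepsilon)$. For $m\ge4$ we have $\frac12(3/4)^m>2^{1-m}$. Part 2 of Theorem 3 therefore fails for $Z=R_A$ and $t=1$ with any factor at most $m/2$.

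For expectations, take $b=\lceil\log(864m)/\log(9/5)\rceil\ge12$, so that $\mu\le1/(4m)$. The largest $m$ with $3^{mb}q\le1/2$ is now $\Theta(\varepsilon/\log\varepsilon)$. For $m\ge2$, Lemma 19 gives $\mathbb E|R|_S\ge m/4$ and $\mathbb E|R_A|_S\le5$. ∎

## 7. Proofs From Section 2

**Proof of Lemma 8** Let $r$ be the supremum, which we may assume is finite. Identify a database with its histogram $h$, and write $\Sigma h$ for its sum. Draw $h$ uniformly from $\{0,\dots,n-1\}^{\mathcal X}$, and let $f_n$ be the mass function of $\mathcal M(h)-\Sigma h$.

Fix $s\in\pm\mathcal X$. Adding or removing one fixed record turns $h$ into $h'$ with $\Sigma h'=\Sigma h-s$. This map is injective, and $h'$ stays in the box except with probability $1/n$. When it does,
$$\mathbb P[\mathcal M(h)=\Sigma h+x-s]\le e^\varepsilon\,\mathbb P[\mathcal M(h')=\Sigma h'+x].$$
Averaging over $h$ gives $f_n(x-s)\le e^\varepsilon f_n(x)+1/n$.

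We also have $\sum_x\rho(x)f_n(x)\le r$. As the sublevel sets of $\rho$ are finite, Markov's inequality shows that the $f_n$ are tight. A subsequence therefore converges pointwise to a mass function. The limit is $\varepsilon$-DP, and its expected loss is at most $r$ by Fatou's lemma. ∎

## 8. Proofs From Section 3

**Proof of Lemma 9** The bounds on $\xi_i$ are Definition 5 for $s$ and $-s$. In particular, $f(x)>0$ if and only if $f(x-s)>0$. Weighting by $\xi_i$ thus changes the law of $Z_i$ into that of $Z_i+s$. By independence,
$$\mathbb E[\xi_i\mathbf 1_{W=z}]=\mathbb P[W+s=z],\qquad \mathbb E[\xi_i\xi_j\mathbf 1_{W=z}]=\mathbb P[W+2s=z].$$
Dividing by $g(z)$ gives the identities.

For the last claim, the law of $Y+s$ is pointwise at most $e^\eta$ times that of $Y$. This is preserved when both variables are multiplied by $k$ and added to the independent variable $\sum_iZ_i$. ∎

**Proof of Lemma 11** Use Lemma 9 with $V=kY$. The noise $W$ is $\varepsilon$-DP, so the support of $g$ is invariant under $\pm s$. On this support, let $r(z)=g(z-s)/g(z)$. It suffices to bound $r(z)$.

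Condition on $W=z$. Then $\mathbb E[\xi_i]=r(z)$, and $\mathbb E[\xi_i\xi_j]=r(z)r(z-s)$ for $i\ne j$. Write $v=v(\varepsilon)$. From $(e^\varepsilon-\xi_i)(\xi_i-e^{-\varepsilon})\ge0$ we get
$$\mathbb E[\xi_i^2]\le(v+2)r(z)-1\le v\,r(z)+r(z)^2 .$$
By the Cauchy–Schwarz inequality,
$$m^2r(z)^2\le\mathbb E\Big[\Big(\sum_i\xi_i\Big)^2\Big]\le m\big(v\,r(z)+r(z)^2\big)+m(m-1)\,r(z)r(z-s).$$
Rearranging and dividing by $m(m-1)r(z)$ yields
$$r(z)\le r(z-s)+\frac v{m-1}.\tag{1}$$
The product $\prod_{j=0}^{k-1}r(z-js)$ equals $g(z-ks)/g(z)\le e^\eta$. Hence $r(z-js)\le e^{\eta/k}$ for some $j\le k-1$. Applying (1) $j$ times finishes the proof. ∎

**Proof of Theorem 1** Call a list $c$ of positive integers a *scheme from $\varepsilon$ to $\varepsilon'$* if it has the privacy property in the theorem for all $G$ and $S$. Schemes compose: feed independent outputs of one into the next. Both $\sum c_i$ and $\sum c_i^2$ multiply under composition, and the two ratios in the theorem telescope. After cutting $[\varepsilon',\varepsilon]$ at $4$ and $1/256$, it suffices to treat three cases.

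*Case 1: $4\le\varepsilon'<\varepsilon$.* We show that there is a scheme with $\sum c_i^2\le8e^{\varepsilon-\varepsilon'}$, by induction on $\lceil\varepsilon-\varepsilon'\rceil$. Set
$$\eta=2\varepsilon'-2\log2\ge\varepsilon'+2,\qquad m=1+\lceil2e^{\varepsilon-\varepsilon'}\rceil\le4e^{\varepsilon-\varepsilon'}.$$
Then $e^{\eta/2}=e^{\varepsilon'}/2$, and $v(\varepsilon)/(m-1)\le e^{\varepsilon'}/2$ because $v(\varepsilon)\le e^\varepsilon$. By Lemma 11, $2Y+Z_1+\dots+Z_m$ is $\varepsilon'$-DP for any independent $\eta$-DP noise $Y$.

If $\eta\ge\varepsilon$, let $Y$ be one more copy of the input noise, so that $\sum c_i^2=4+m\le8e^{\varepsilon-\varepsilon'}$. Otherwise, obtain $Y$ from the inductive hypothesis. Since $e^{\varepsilon'-\eta}\le4e^{-4}$,
$$\sum_i c_i^2\le32e^{\varepsilon-\eta}+m\le(128e^{-4}+4)\,e^{\varepsilon-\varepsilon'}\le8e^{\varepsilon-\varepsilon'}.$$
This suffices, because $\sum c_i\le\sum c_i^2$ and both ratios in the theorem are at least $e^{\varepsilon-\varepsilon'}$.

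*Case 2: $1/256\le\varepsilon'<\varepsilon\le4$.* Apply Lemma 10 fourteen times. This works because $(e^4-1)/2^{14}<1/256$, and its cost is an absolute constant.

*Case 3: $\varepsilon'<\varepsilon\le1/256$.* For $\delta\le1$ we have $v(\delta)\le2\delta^2$. Lemma 11 with $m=2$ therefore shows that $(k,1,1)$ is a scheme from $\delta$ to
$$\phi(\delta,k)=\delta/k+2k\delta^2 .$$
Set $\delta_0=\varepsilon$, $k_j=\lceil\delta_j^{-1/4}\rceil$, and $\delta_{j+1}=\phi(\delta_j,k_j)$. Then $\delta_{j+1}/\delta_j\le\delta_j^{1/4}+4\delta_j^{3/4}\le1/2$, and
$$(k_j+2)\frac{\delta_{j+1}}{\delta_j}=\Big(1+\frac2{k_j}\Big)\big(1+2k_j^2\delta_j\big)\le\big(1+2\delta_j^{1/4}\big)\big(1+8\delta_j^{1/2}\big).$$
As $\delta_j\le2^{-j}$, the product of the right side over all $j$ is at most an absolute constant $C_0$. So the first $J$ steps compose to a scheme from $\varepsilon$ to $\delta_J$ with $\sum c_i\le C_0\varepsilon/\delta_J$.

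Let $J$ be the last index with $\delta_J>\varepsilon'$. Finish with the least $k$ such that $\phi(\delta_J,k)\le\varepsilon'$. Then $2\le k\le k_J$, and minimality gives
$$\varepsilon'<\phi(\delta_J,k-1)\le\frac{\delta_J}{k-1}\big(1+8\delta_J^{1/2}\big)\le\frac{2\delta_J}{k-1}.$$
Hence $k+2\le5\delta_J/\varepsilon'$. The full scheme has $\sum c_i\le5C_0\varepsilon/\varepsilon'$ and $\sum c_i^2\le(5C_0\varepsilon/\varepsilon')^2$. This suffices because $(e^x-1)/x$ and $v(x)/x^2$ are increasing.

*Optimality.* Take $G=\mathbb Z$ and $S=\{0,\pm1\}$. The ripple noise at level $\varepsilon$ is geometric, with mean zero, mean absolute value $1/\sinh\varepsilon$, and variance $2/v(\varepsilon)$.

Let $W$ be any $\varepsilon'$-DP noise and $R'$ the geometric noise at level $\varepsilon'$. By Definition 5, $\mathbb P[|W|=j]/\mathbb P[|R'|=j]$ is nondecreasing in $j$, so $|W|$ stochastically dominates $|R'|$. Applying any scheme to geometric noise at level $\varepsilon$ therefore gives
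$$\sum_ic_i\ge\frac{\sinh\varepsilon}{\sinh\varepsilon'}\ge\frac12\cdot\frac{e^\varepsilon-1}{e^{\varepsilon'}-1},\qquad\sum_ic_i^2\ge\frac{v(\varepsilon)}{v(\varepsilon')}.\qquad∎$$

## 9. Proofs From Section 4

**Proof of Lemma 13** Assume $\mathbb E[\rho(W)]<\infty$, and let $g$ be the mass function of $W$. For $0<\tau<\max g$, the set $A_\tau=\{x:g(x)>\tau\}$ is finite and nonempty. Define
$$u_\tau(x)=q^{d(x,A_\tau)}=(1-q)\sum_{n\ge0}q^n\,\mathbf 1[x\in A_\tau+B_n].$$
All integrals below are over $0<\tau<\max g$. By the privacy of $W$,
$$\int\mathbf 1[x\in A_\tau+B_n]\,d\tau=\max_{y\in x+B_n}g(y)\in\big[g(x),\,e^{\varepsilon'n}g(x)\big].$$
Since $qe^{\varepsilon'}=(1+q)/2$, we have $(1-q)\sum_n(qe^{\varepsilon'})^n=2$. Therefore
$$g(x)\le\int u_\tau(x)\,d\tau\le2g(x).$$

Let $N_\tau=\sum_xu_\tau(x)$ be the normalizing constant of $R_{A_\tau}$. Summing over $x$, first with weight 1 and then with weight $\rho(x)$, gives
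$$1\le\int N_\tau\,d\tau\le2,\qquad\int N_\tau\,\mathbb E[\rho(R_{A_\tau})]\,d\tau\le2\,\mathbb E[\rho(W)].$$
The $N_\tau$-weighted average of $\mathbb E[\rho(R_{A_\tau})]$ is thus at most $2\,\mathbb E[\rho(W)]$, and so is its value at some $\tau$. ∎

## 10. Proofs From Section 5

We drop the subscript from $|x|_S$. Since $S$ generates $G$, every DP noise has full support.

**Proof of Lemma 14** Assume $\mathbb E|W|<\infty$. Let $g$ be the mass function of $W$, and let $N(\beta)=\sum_xe^{-\beta|x|}$. Summing $g(z+x)\ge e^{-\varepsilon'|x|}g(z)$ over $x$ gives $g(z)\le1/N(\varepsilon')$ for every $z$. By Jensen's inequality,
$$e^{-\varepsilon\mathbb E|W|}\le\sum_zg(z)e^{-\varepsilon|z|}\le\frac{N(\varepsilon)}{N(\varepsilon')}.$$
A second use of Jensen's inequality gives
$$e^{(\varepsilon-\varepsilon')\mathbb E|R|}\le\mathbb E\big[e^{(\varepsilon-\varepsilon')|R|}\big]=\frac{N(\varepsilon')}{N(\varepsilon)}.$$
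Multiply the two bounds and take logarithms. ∎

**Proof of Lemma 15** Let $\Lambda$ be a maximal subset of $B_n$ with pairwise distances greater than $2t$. The sets $y+B_t$ for $y\in\Lambda$ are disjoint and lie in $B_{n+t}$, so $\#\Lambda\le b_{n+t}/b_t$. By maximality, there is a map $\pi:B_n\to\Lambda$ with $|u-\pi(u)|\le2t$.

For each $x\in B_{2n}$, fix an expression $x=\sum_{i=1}^n(s_{i,0}+s_{i,1})$ with terms in $S$. For $\sigma\in\{0,1\}^n$, let $u_\sigma=\sum_is_{i,\sigma_i}$. Then $x=u_\sigma+u_{\bar\sigma}$, where $\bar\sigma$ is the complement of $\sigma$. We count two kinds of $x$.

First, suppose $\pi(u_\sigma)$ takes more than $e^{n/32}$ values. Each value $y$ satisfies $x-y\in B_{n+2t}$, so $x$ is the sum of more than $e^{n/32}$ different pairs in $\Lambda\times B_{n+2t}$. There are at most $e^{-n/32}\,\#\Lambda\cdot b_{n+2t}$ such $x$.

Otherwise, for some $y\in\Lambda$ the set $E=\{\sigma:\pi(u_\sigma)=y\}$ has density at least $e^{-n/32}$. Let $D(\sigma)$ be the Hamming distance from $\sigma$ to $E$. Changing one bit changes $D$ by at most 1. For uniform $\sigma$, the bounded differences inequality (McDiarmid, 1989) thus gives $\mathbb P[D\le\mathbb ED-w]\le e^{-2w^2/n}$ for all $w\ge0$. Taking $w=\mathbb ED$ yields
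$$e^{-n/32}\le e^{-2(\mathbb ED)^2/n},\qquad\text{so}\qquad\mathbb ED\le n/8.$$
Some $\sigma$ therefore has $D(\sigma)+D(\bar\sigma)\le n/4$. Changing one bit moves $u_\sigma$ by length at most 2, so
$$|x-2y|\le|u_\sigma-y|+|u_{\bar\sigma}-y|\le2D(\sigma)+2D(\bar\sigma)+4t\le n/2+4t.$$
There are at most $\#\Lambda\cdot b_{\lfloor n/2\rfloor+4t}$ such $x$. ∎

**Proof of Theorem 3, part 2** Let $K=640(1+\varepsilon)$. Lengths are integers, so we may assume $t$ is an integer. Define
$$N_{\le}(u)=\sum_{|x|\le u}q^{|x|},\qquad N_{>}(u)=\sum_{|x|>u}q^{|x|},\qquad p=\mathbb P[|Z|\le t]>0 .$$

*Step 1: packing.* If $|x|>2t$, then $x+B_t$ is disjoint from $B_t$, and $\mathbb P[Z\in x+B_t]\ge q^{|x|}p$. Each point lies in at most $b_t$ of these translates. Summing over $x$ gives $p\,N_>(2t)\le(1-p)b_t$. It therefore suffices to prove
$$\frac{N_>(Kt)}{N_\le(Kt)}\le\frac{N_>(2t)}{b_t},\tag{2}$$
since the left side is the odds of $|R|>Kt$ and the right side is at most $(1-p)/p$.

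Inequality (2) is immediate if $N_\le(Kt)\ge b_t$, which includes $t=0$, or if $N_>(Kt)=0$. So assume that $t\ge1$, that $N_\le(Kt)<b_t$, and that some point has length greater than $Kt$.

A partial sum of a shortest expression for that point gives an $x$ with $|x|=3t+1$. All points of $x+B_t$ have length in $[2t+1,5t]$. Hence
$$N_>(2t)\ge b_tq^{5t},\qquad N_\le(Kt)\ge b_tq^t+b_tq^{5t}.$$
The second bound and $N_\le(Kt)<b_t$ imply $2q^{5t}<1$, so $\varepsilon t>1/8$. The two bounds also show that (2) follows from
$$N_>(Kt)\le b_tq^{6t}.\tag{3}$$

*Step 2: slow growth persists.* For $j\le Kt$ we have $b_jq^j\le N_\le(Kt)<b_t$. Let $m>Kt$ be an integer, and suppose $b_j\le b_te^{\varepsilon j}$ for all $j<m$. Apply Lemma 15 with $n=\lceil m/2\rceil$. All indices on its right side are less than $m$, and $m\le2n\le m+t$. Thus
$$\frac{b_mq^m}{b_t}\le e^{\varepsilon(2n-m)}\big(e^{5\varepsilon t-\varepsilon n/2}+e^{3\varepsilon t-n/32}\big)\le e^{6\varepsilon t-\varepsilon m/4}+e^{4\varepsilon t-m/64}.\tag{4}$$
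As $m>Kt$, the right side is at most $e^{-154\varepsilon t}+e^{-10t-6\varepsilon t}<1$. The induction continues, so (4) holds for every $m>Kt$.

*Step 3: summing the tail.* The identity $q^{|x|}=(1-q)\sum_{m\ge|x|}q^m$ gives $N_>(Kt)\le(1-q)\sum_{m>Kt}b_mq^m$. Sum (4), using $(1-q)/(1-q^{1/4})\le4$ and $1/(1-e^{-1/64})\le65$:
$$N_>(Kt)\le b_tq^{6t}\big(4e^{-148\varepsilon t}+65e^{-10t}\big).$$
The factor in parentheses is less than 1 because $\varepsilon t>1/8$ and $t\ge1$. This proves (3). ∎

**Proof of Corollary 16** Let $\nu(x)=\max(\|x\|_1/k,\|x\|_\infty)$, and let $x_+$ and $x_-$ be the positive and negative parts of $x$. Lemmas 15, 32, 92, and 93 of Joseph et al. (2026) give the following formulas.

- For Sum, $\|x\|_P=\nu(x)$ and $|x|=\lceil\nu(x)\rceil$.
- For Count, $\|x\|_P=\nu(x_+)+\nu(x_-)$ and $|x|=\lceil\nu(x_+)\rceil+\lceil\nu(x_-)\rceil$.

Since $\nu\ge1$ on nonzero lattice points, $\|x\|_P\le|x|\le2\|x\|_P$ in both cases. Now apply part 1 of Theorem 3 and Lemma 8. ∎

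## 11. Proofs From Section 6

Let $\alpha_j(x)$ and $\gamma_j(x)$ be the $\ell_\infty$ norms of $x$ on $U_j$ and $V_j$. Products over $j$ run from 1 to $m$.

**Proof of Lemma 18** A lattice point $x$ is a sum of $n_j$ elements of $S$ supported within $I_j$, for $j=0,\dots,m$, exactly when
$$\alpha_j(x)\le n_j\quad\text{and}\quad\gamma_j(x)\le n_j+n_0\qquad\text{for all }j\ge1.\tag{5}$$
Hence $|x|_S$ is the minimum over integers $n_0\ge0$ of
$$n_0+\sum_{j=1}^m\max\big(\alpha_j(x),\gamma_j(x)-n_0\big).$$
The polytope $P$ is the convex hull of the cubes $[-1,1]^{I_j}$, so $\|x\|_P$ is the minimum of the same expression over real $n_0\ge0$. The expression is piecewise linear with integer breakpoints, so the two minima agree. ∎

**Proof of Lemma 19** We have $3^{a+b}\ge72/q>3^{mb}$, so $a\ge1$. Also $\mu\le216(5/9)^{12}<1/4$. We will use
$$q(5/3)^{a+b}=\lambda(5/9)^{a+b}\le\mu.\tag{6}$$

*Part 1.* Points with $\alpha_j=1$ and $\gamma_j\le1$ for all $j$ have length $m$. The normalizing constant of $R$ is therefore at least $\big((3^a-1)3^bq\big)^m\ge(2\lambda/3)^m$.

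Each $x$ lies in a box (5) with $n_0+\dots+n_m=|x|_S$. Using $2n_j+2n_0+1\le3^{n_0}(2n_j+1)$ and $3^{mb}q\le1/2$, the size of this box times $q^{n_0+\dots+n_m}$ is at most
$$2^{-n_0}\prod_jq^{n_j}(2n_j+1)^{a+b}.$$
The $j$th factor is 1 at $n_j=0$ and $\lambda$ at $n_j=1$. By (6), each further increment multiplies it by at most $\mu$, so its sum over $n_j\ge1$ is at most $2\lambda$.

If $|x|_S\le m/2$, then at most $m/2$ of $n_1,\dots,n_m$ are nonzero, and there are at most $2^m$ choices for which ones. Thus
$$\mathbb P[|R|_S\le m/2]\le\frac{2\cdot2^m(2\lambda)^{m/2}}{(2\lambda/3)^m}=2\Big(\frac{18}\lambda\Big)^{m/2}\le2^{1-m}.$$

*Parts 2 and 3.* Each $x$ lies in a box given by $\alpha_j\le n_j$ and $\gamma_j\le n_j+n_0+1$, with $n_0+\dots+n_m=d(x,A)$. We have $\#A=3^{mb}$ and $2n_j+2n_0+3\le3^{n_0}(2n_j+3)$. So the size of this box times $q^{n_0+\dots+n_m}/\#A$ is at most
$$2^{-n_0}\prod_jq^{n_j}(2n_j+1)^a\Big(\frac{2n_j+3}3\Big)^b\le2^{-n_0}\prod_j\mu^{n_j}.\tag{7}$$
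The last inequality holds because the $j$th factor is 1 at $n_j=0$ and $\mu$ at $n_j=1$, and (6) bounds its later ratios.

Summing (7) shows that the normalizing constant of $R_A$ lies between $\#A$ and $2(1-\mu)^{-m}\,\#A$. Hence $\mathbb P[R_A\in A]\ge\frac12(1-\mu)^m$. Since $A\subset S$ and $\mu\le1/4$, part 2 follows.

Finally, $|x|_S\le1+d(x,A)$. Summing (7) with weight $n_0+\dots+n_m$ gives
$$\mathbb E|R_A|_S\le1+2(1-\mu)^{-m}\Big(1+\frac{m\mu}{1-\mu}\Big).$$
If $\mu\le1/(4m)$, the right side is at most $1+2(4/3)^2<5$. ∎
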